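\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Winf}{W_{2,\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\nstar}[1]{\|#1\|_*}

\begin{document}

\title{\bf A Sharp Entrywise Bias Bound for Langevin Sampling of Diagonally Dominant Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
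The bias of the unadjusted Langevin algorithm is said to delocalize if its size in the maximum norm grows only polylogarithmically with the dimension $d$. For non-Gaussian graphical models this is known when the graph grows slowly or the interactions are weak. We determine what happens when neither condition holds, for potentials whose Hessian is diagonally dominant with possibly zero margin. For an $\alpha$-strongly convex and $\beta$-smooth sum of convex functions of coordinates and their pairwise differences, on an arbitrary graph, we show that the bias at step size $h$ is at most $Ch\beta\ln(2d)/\sqrt\alpha$. No third derivative is needed. We also construct such potentials, on graphs of maximum degree three, for which the mean of a single coordinate has a bias of this order once $h$ is below an explicit threshold. The bound is therefore sharp in all four parameters. It extends to every diagonally dominant potential with the loss of at most a factor $\sqrt{\ln(2d)}$, and a local version applies to Bradley--Terry posteriors with a flat prior.
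\end{abstract}

\section{Introduction}\label{s:intro}
Much of Bayesian inference comes down to drawing a sample from a density $\pi\propto e^{-V}$ in high dimension. Let $V\in C^2(\R^d)$, and let $\pi$ live on a nonzero subspace $\M\subseteq\R^d$ such that $\nabla V(\M)\subseteq\M$. Usually $\M=\R^d$. When the model is invariant under a common shift of the coordinates, one takes $\M=\mathbf 1^\perp$. The simplest gradient-based sampler is the Euler discretization of the Langevin diffusion, given in Algorithm~\ref{alg:ula}.

\begin{algorithm}[h!]
\caption{Unadjusted Langevin algorithm}\label{alg:ula}
\begin{algorithmic}[1]
\State {\bf Input:} Potential $V$, step size $h$, starting point $Y_0\in\M$, number of steps $n$.
\State Draw independent standard Gaussian vectors $\xi_0,\dots,\xi_{n-1}$ in $\M$.
\State For $k=0,\dots,n-1$, set $Y_{k+1}=Y_k-h\nabla V(Y_k)+\sqrt{2h}\,\xi_k$.
\State Return $Y_n$.
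\end{algorithmic}
\end{algorithm}

The stationary law $\pi_h$ of this chain differs from $\pi$. Their Euclidean Wasserstein distance $W_2$ is of order $h\sqrt d$ even for the standard Gaussian, so an analysis in $W_2$ forces the number of steps to be polynomial in $d$. Often only the accuracy of individual coordinates matters. It is measured by
\[
\Winf(\mu,\nu)=\inf\left\{\left(\E\ninf{X-Y}^2\right)^{1/2}:\ X\sim\mu,\ Y\sim\nu\right\}.
\]
The marginals of $\mu$ and $\nu$ on any $K$ coordinates are within $\sqrt K\,\Winf(\mu,\nu)$ of each other in $W_2$. Chen, Cheng, Niles-Weed and Weare~\cite{CCNW1} discovered that $\Winf(\pi_h,\pi)$ can be polylogarithmic in $d$, and called this \emph{delocalization of bias}. They also showed that strong convexity and smoothness do not suffice for it. It remains to find out which structural properties do.

The available results for non-Gaussian graphical models require that neighborhoods in the interaction graph grow slowly, or that interactions be weak compared with the curvature at each site. Both conditions can fail for the standard models of network data,
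\begin{equation}\label{eq:pair}
V(x)=\sum_{\{i,j\}\in E}\varphi_{ij}(x_i-s_{ij}x_j)+\sum_{i=1}^d\varphi_i(x_i),\qquad s_{ij}\in\{\pm1\},\quad \varphi_{ij},\varphi_i\ \text{convex}.
\end{equation}
We call these \emph{pair potentials}. The graph may be an expander or may be dense. Most of the $\varphi_i$ may vanish, in which case the strong convexity of $V$ comes from the connectivity of the graph. Does the bias delocalize for these models, and if so, at what rate?

We show that it does on every graph, and that the worst-case dependence on the dimension is exactly $\ln d$.

\subsection{Related work}
Nonasymptotic guarantees for Algorithm~\ref{alg:ula} in total variation and in $W_2$ can be found in~\cite{Dal,DM,DE,PW}. They include Euclidean bias bounds of first order in $h$. The paper~\cite{CCNW1} proves $\Winf$ bounds of order $\sqrt h\,\mathrm{polylog}(d)$ for Gaussian targets, product targets and graphs of polynomial growth. Lacker and Zhou~\cite{LZ} obtain dimension-free entropy bounds for marginals under polynomial growth, sufficiently slow exponential growth, or weak interactions. Cui, Liu and Tong~\cite{CLT} prove marginal comparison inequalities for local graphical models and under diagonal dominance with a positive margin. Delocalization for unadjusted Hamiltonian Monte Carlo and underdamped Langevin is established in~\cite{CCNW2}, again under polynomial growth or weak interactions. Ridge-separable models are studied in~\cite{CPW} in a subspace robust distance. To our knowledge, no polylogarithmic bound was known for all well-conditioned potentials of the form~\eqref{eq:pair}, even on graphs of bounded degree.

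Our proofs borrow several ideas. Boedihardjo, Deng and Strohmer~\cite[Theorem 2.6]{BDS} showed that the spectral gap of a diagonally dominant matrix controls its $\ell^\infty$ gap up to a logarithm. Lemma~\ref{lem:contract} is their argument applied to a product of different matrices. We compare Algorithm~\ref{alg:ula} with the proximal sampler of Lee, Shen and Tian~\cite{LST}, using Caffarelli's contraction theorem~\cite{Caf} and a forward--backward martingale decomposition in the manner of Lyons and Zheng~\cite{LyZ}. Diagonally dominant matrices are turned into random walks by the double cover of Gremban~\cite{Gre}. Controlling the motion of a walk by its entropy goes back to Nash~\cite{Nash}; see also~\cite{BDKY}. The lower bound uses the Helffer--Sj\"ostrand equation~\cite{HS,NS}. The leading term of the bias as $h\to0$ is known~\cite{TT,CCNW1}, and we rederive it for our example with an explicit remainder.

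\subsection{Notation}
The letters $C$ and $c$ stand for positive absolute constants, which may change from line to line. The standard basis of $\R^d$ is $\be_1,\dots,\be_d$. For a matrix $A$, $\|A\|_2$ is the spectral norm and $\ninf A$ is the largest absolute row sum. A symmetric matrix $H$ is \emph{diagonally dominant} if $H_{ii}\ge\sum_{j\ne i}|H_{ij}|$ for all $i$. Equality is allowed. Such a matrix is positive semidefinite. We write
\[
g=\nabla V,\qquad H(x)=\nabla^2V(x),\qquad H(x,y)=\int_0^1H(y+t(x-y))\,dt,
\]
so that $g(x)-g(y)=H(x,y)(x-y)$. A random vector $m$ is \emph{$\sigma^2$-subgaussian} if $\E e^{\ip vm}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v\in\R^d$.

\section{Main results}\label{s:main}
\subsection{Tracking the target for a finite time}\label{s:main1}
The following assumption is in force throughout. All proofs are in Section~\ref{s:proofs}.
\begin{assumption}\label{as}
The function $e^{-V}$ is integrable on $\M$. For every $x\in\M$, the matrix $H(x)$ is diagonally dominant and $H(x)\preceq\beta I$. The step size satisfies $0<h\beta\le1/2$.
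\end{assumption}
The interaction graph enters our bounds only through the number
\[
\Lambda=\max\Big\{1,\ \frac1\beta\max_{i}\sum_{j\ne i}\sup_{x\in\M}|H_{ij}(x)|\Big\}.
\]
Always $\Lambda\le d$, and $\Lambda\le s$ if each coordinate interacts with at most $s\ge1$ others. \emph{For a pair potential on $\R^d$ we have $\Lambda=1$, whatever the graph.} Indeed, for fixed $i$ the arguments $x_i-s_{ij}x_j$ can be chosen independently, so $\sum_j\sup\varphi_{ij}''\le\sup_xH_{ii}(x)\le\beta$. The same holds for shift-invariant pair potentials on $\mathbf 1^\perp$.

Our first result does not need strong convexity.
\begin{theorem}\label{thm:finite}
Start Algorithm~\ref{alg:ula} from $Y_0\sim\pi$. The iterates can be coupled with random vectors $X_0=Y_0,X_1,X_2,\dots$, each of law $\pi$, so that for all $n\ge0$,
\[
\E\ninf{X_n-Y_n}^2\le Ch^2\beta\ln(2d)\big(\ln(2d)+nh\beta\ln(2\Lambda)\big).
\]
\end{theorem}
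Thus the error is of first order in $h$ and grows like the square root of the elapsed time $nh$. The first feature comes from the choice of $(X_k)$. For the proximal sampler, the local error is exactly a telescoping term plus a small martingale difference, so no Taylor expansion of $H$ is required. The second feature comes from an entropy estimate. Each row of a product of $n$ matrices $I-hH_k$, with $H_k$ as in Assumption~\ref{as}, travels an $\ell^1$ distance of at most $\sqrt{8nh\beta\ln(2d)}$ as the factors are appended on the right (Lemma~\ref{lem:entropy}). The triangle inequality would give only $2nh\beta$.

\subsection{A bound for the stationary bias}\label{s:main2}
We now add the curvature condition
\begin{equation}\label{eq:convex}
\ip v{H(x)v}\ge\alpha\|v\|_2^2\quad\text{for all }v\in\M,
\end{equation}
where $\alpha>0$, and we put $\kappa=\beta/\alpha$. One step of the algorithm need not strictly contract the maximum norm, but $\ln(2\sqrt d)/(h\alpha)$ steps do.
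\begin{lemma}\label{lem:contract}
Let $A_k=I-hH_k$, where each $H_k$ is diagonally dominant, $H_k\preceq\beta I$ and $h\beta\le1$. Then $\ninf{A_k}\le1$ and $\|A_k\|_2\le1$. If moreover each $H_k$ maps $\M$ into itself and has all eigenvalues at least $\alpha$ there, then
\[
\ninf{A_{n-1}\cdots A_0x}\le\min\{1,\sqrt d\,e^{-\alpha hn}\}\ninf x\quad\text{for all }x\in\M.
\]
\end{lemma}
Together with Theorem~\ref{thm:finite} this gives our main upper bound.
\begin{theorem}\label{thm:bias}
If~\eqref{eq:convex} holds at every $x\in\M$, then
\[
\Winf(\pi_h,\pi)\le C\,\frac{h\beta}{\sqrt\alpha}\,\ln(2d)\sqrt{\ln(2\Lambda)}.
\]
In particular, $\Winf(\pi_h,\pi)\le Ch\beta\ln(2d)/\sqrt\alpha$ for pair potentials on $\R^d$ with any graph.
\end{theorem}
\begin{corollary}\label{cor:steps}
In the setting of Theorem~\ref{thm:bias}, let $0<\varepsilon\le1$ and start at the minimizer of $V$ on $\M$. For a suitable $h$, the law $\mu_n$ of $Y_n$ satisfies $\sqrt\alpha\,\Winf(\mu_n,\pi)\le\varepsilon$ whenever
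\[
n\ge C\,\frac\kappa\varepsilon\,\ln(2d)\sqrt{\ln(2\Lambda)}\,\ln\frac{2d}\varepsilon.
\]
\end{corollary}
Logistic likelihoods lose their curvature at infinity. For them it is enough to have~\eqref{eq:convex} on a cube around the bulk of $\pi$.
\begin{theorem}\label{thm:local}
Let $x_0\in\M$, $0<\varepsilon\le R$ and $0<\delta<1$. Suppose that $\pi\{\ninf{x-x_0}>R\}\le\delta$, and that~\eqref{eq:convex} holds at every $x\in\M$ with $\ninf{x-x_0}\le3R$. Put $b=\ln(2dR/\varepsilon)$ and take
\[
h\le\min\Big\{\frac1{2\beta},\ \frac{c\,\varepsilon\sqrt{\alpha\delta}}{\beta b\sqrt{\ln(2\Lambda)}}\Big\},\qquad n=\Big\lceil\frac{2b}{h\alpha}\Big\rceil.
\]
Then the output of Algorithm~\ref{alg:ula} started at $x_0$ can be coupled with $X\sim\pi$ so that $\Prob(\ninf{Y_n-X}>\varepsilon)\le5\delta$.
\end{theorem}

\subsection{A matching lower bound}\label{s:main3}
One might expect the logarithm in Theorem~\ref{thm:bias} to come from the maximum over $d$ coordinates, and to disappear for a fixed marginal as it does in~\cite{LZ}. In fact it is already present in the mean of one coordinate.
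\begin{theorem}\label{thm:lower}
Let $\kappa=\beta/\alpha\ge100$ and $d\ge\kappa$. There is a pair potential on $\R^d$ with $\alpha I\preceq H(x)\preceq\beta I$, whose graph has maximum degree three, and a coordinate $o$ such that
\[
\Winf(\pi_h,\pi)\ge|\E_{\pi_h}x_o-\E_\pi x_o|\ge c\,\frac{h\beta}{\sqrt\alpha}\ln d\qquad\text{whenever }0<h\beta\le\frac c{(\kappa\ln d)^4}.
\]
\end{theorem}
In this range of parameters the worst-case bias over pair potentials is therefore of exact order $h\beta\ln(d)/\sqrt\alpha$. Up to scaling and the addition of independent coordinates, the potential is the following.
\begin{example}\label{ex:tree}
Take a complete binary tree of depth $J$ with root $o$, and replace each edge by a path of $L$ edges. The variables are indexed by the non-leaf vertices, and $x$ is set to zero on the leaves. For an edge $e=(a,b)$ with $a$ nearer to the root, write $D_ex=x_a-x_b$. Let
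\[
V(x)=\sum_e\varphi(D_ex),\qquad\varphi(t)=\frac{t^2}2+\gamma(t-\sin t),
\]
where $0<\gamma\le1/10$ is a small absolute constant.
\end{example}
Informally, discretization raises the variance of each difference $D_ex$ by about $h$. Since $\varphi$ is not even, this shifts the mean of $D_ex$ by order $\gamma h$. The shifts add up along the $JL$ edges between the root and a leaf, and $JL$ is of order $\sqrt\kappa\ln d$.

\section{Discussions}\label{s:discussion}
We describe three models in which the margin of diagonal dominance is zero and the graph may grow exponentially.
\begin{itemize}
\item {\bf Semi-supervised regression on a graph.} Fix the values at the labeled vertices and let $V(x)=\sum_{\{i,j\}\in E}\varphi(x_i-x_j)$, where $0<a_1\le\varphi''\le a_2$. An unlabeled vertex with no labeled neighbor has margin zero. Let $\lambda_2$ and $\lambda_{\max}$ be the second smallest and the largest eigenvalue of the graph Laplacian. If a fraction $q$ of the vertices is labeled, we may take $\alpha=a_1q\lambda_2$ and $\beta=a_2\lambda_{\max}$. On an expander with fixed $q$ and $a_2/a_1$, Corollary~\ref{cor:steps} requires $O(\varepsilon^{-1}\ln d\,\ln(d/\varepsilon))$ steps.

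\item {\bf Estimation from noisy differences.} Suppose we observe $x_i-x_j$ for $\{i,j\}\in E$, with independent errors of density proportional to $e^{-\varphi}$ and $\varphi$ as above. This covers clock synchronization and, for bipartite graphs, two-way fixed effects. The posterior under the flat prior on $\mathbf 1^\perp$ has $\Lambda=1$ and $\kappa=a_2\lambda_{\max}/(a_1\lambda_2)$. Every row of the Hessian has margin zero, and Theorem~\ref{thm:bias} applies on every connected graph.

\item {\bf Bayesian ranking.} In the Bradley--Terry model, each win of $i$ over $j$ contributes $\ln(1+e^{x_j-x_i})$ to $V$. Use the flat prior on $\mathbf 1^\perp$, and suppose that the posterior is proper and puts mass at least $1-\delta$ on $[-R,R]^d$. If nobody plays more than $s$ games, Theorem~\ref{thm:local} applies with $x_0=0$, $\beta=s/2$, $\Lambda=1$ and $\alpha=e^{-6R}\lambda_2/4$. Here $\lambda_2$ refers to the multigraph of games.
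\end{itemize}
Two points remain open. We do not know whether the factor $\sqrt{\ln(2\Lambda)}$ is needed for diagonally dominant potentials of unbounded degree that are not of the form~\eqref{eq:pair}. We have also not determined how far the range of step sizes in Theorem~\ref{thm:lower} can be enlarged.

\section{Proofs}\label{s:proofs}
We use two published facts about probability densities $e^{-U}$ and $e^{-U'}$ on a Euclidean space, where $U,U'\in C^2$ and $\nabla^2U\succeq aI$ with $a>0$.
\begin{itemize}
\item[(F1)] Under $e^{-U}$, every $K$-Lipschitz function $f$ satisfies $\E e^{f-\E f}\le e^{K^2/(2a)}$ and
$\operatorname{Var}f\le\E\ip{\nabla f}{(\nabla^2U)^{-1}\nabla f}\le a^{-1}\E\|\nabla f\|_2^2$. See~\cite{BGL,BL}.
\item[(F2)] If $\nabla^2U'\preceq a'I$, then the Brenier map from $e^{-U'}$ to $e^{-U}$, which is the gradient of a convex function, is $\sqrt{a'/a}$-Lipschitz. See~\cite{Caf,CP}.
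\end{itemize}
We also use the following implication for a random vector $v\in\R^d$:
\begin{equation}\label{eq:max}
\sum_i\E\cosh(\lambda v_i)\le de^{\lambda^2\sigma^2/2}\ \text{ for all }\lambda\quad\Longrightarrow\quad\E\ninf v^2\le C\sigma^2\ln(2d).
\end{equation}
It follows by integrating the Chernoff bound $\Prob(\ninf v>t)\le\min\{1,2de^{-t^2/(2\sigma^2)}\}$. Its hypothesis holds for every $\sigma^2$-subgaussian vector.

\subsection{Proofs for Section~\ref{s:main1}}
Put $\eta=h\beta\le1/2$. For $y\in\M$, let $\pi^y$ be the law on $\M$ with density proportional to $\exp(-V(x)-\|x-y\|_2^2/(2h))$. Fact (F1) applies to it with $a=1/h$, and integration by parts gives
\begin{equation}\label{eq:ibp}
\int\big(x-y+hg(x)\big)\,\pi^y(dx)=0.
\end{equation}
Let $T_y$ be the Brenier map from the standard Gaussian on $\M$ to the law of $(x-y)/\sqrt h$ under $\pi^y$. These maps can be chosen jointly measurable, by the stability of optimal transport. Take $X_0\sim\pi$ and standard Gaussian vectors $Z_k,Z_k'$ in $\M$, all independent, and set
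\[
U_k=X_k+\sqrt h\,Z_k,\qquad X_{k+1}=U_k+\sqrt h\,T_{U_k}(Z_k'),\qquad g_k=g(X_k).
\]
Then $X_0,U_0,X_1,U_1,\dots$ is a Markov chain. If $X_k\sim\pi$, then by Bayes' rule $X_k$ and $X_{k+1}$ both have conditional law $\pi^{U_k}$ given $U_k$. Hence $X_k\sim\pi$ for all $k$. We run Algorithm~\ref{alg:ula} from $Y_0=X_0$ with $\xi_k=(Z_k+Z'_k)/\sqrt2$. Let $\mathcal F_k$ be generated by $X_0$ and the $Z_j,Z_j'$ with $j<k$.

\begin{lemma}\label{lem:couple}
We have $X_{k+1}+hg_{k+1}=X_k+\sqrt{2h}\,\xi_k+m_k$, where $m_k$ is $\frac94h^3\beta^2$-subgaussian conditionally on $\mathcal F_k$.
\end{lemma}
\begin{proof}
Condition on $\mathcal F_k$ and $Z_k$, and write $y=U_k$. The identity holds with $m_k=m(Z_k')$, where
\[
m(z)=\sqrt h\,(T_y(z)-z)+hg\big(y+\sqrt h\,T_y(z)\big).
\]
This has mean zero by~\eqref{eq:ibp}. The target of $T_y$ has a potential with Hessian between $I$ and $(1+\eta)I$. By (F2), $T_y$ is $1$-Lipschitz and its inverse is $\sqrt{1+\eta}$-Lipschitz. So the Jacobian of $T_y$, which is symmetric and positive semidefinite almost everywhere, has eigenvalues in $[(1+\eta)^{-1/2},1]$. Therefore $T_y-\mathrm{id}$ is $\frac\eta2$-Lipschitz and $m$ is $\frac32\sqrt h\,\eta$-Lipschitz. Now apply (F1) to the Gaussian $Z_k'$.
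\end{proof}

The next lemma bounds gradients at well-spaced times as if they were independent.
\begin{lemma}\label{lem:grad}
Let $\ell=\lceil1/\eta\rceil$, and let $\mathcal T$ be a finite set of nonnegative integers, any two of which differ by at least $\ell$. For all deterministic $v_s\in\R^d$,
\begin{equation}\label{eq:linear}
\E\exp\Big(\sum_{s\in\mathcal T}\ip{v_s}{g_s}\Big)\le\exp\Big(20\beta\sum_{s\in\mathcal T}\|v_s\|_2^2\Big).
\end{equation}
If $\|v_s\|_2\le2$ for all $s$, then
\begin{equation}\label{eq:quadratic}
\E\exp\Big(\frac1{640\beta}\sum_{s\in\mathcal T}\ip{v_s}{g_s}^2\Big)\le2^{|\mathcal T|/2}.
\end{equation}
\end{lemma}
\begin{proof}
Note that $1\le h\ell\beta\le3/2$. With $\theta_j=1-(j+1)/\ell$, summation by parts gives
\[
g_s=\sum_{k=s}^{s+\ell-1}\Big(\frac{g_k}\ell-\theta_{k-s}(g_{k+1}-g_k)\Big).
\]
Let $\bar g_k=\int g\,d\pi^{U_k}$. Then $g_s=F_s+\tilde F_s$, where
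\begin{align*}
F_s&=\sum_{k=s}^{s+\ell-1}\Big(\frac{U_k-X_k}{h\ell}-\theta_{k-s}(g_{k+1}-\bar g_k)\Big),\\
\tilde F_s&=\sum_{k=s}^{s+\ell-1}\Big(\frac{X_k-U_k+hg_k}{h\ell}+\theta_{k-s}(g_k-\bar g_k)\Big).
\end{align*}
The ranges of summation for different $s\in\mathcal T$ are disjoint.

Given the chain up to $X_k$, the vector $U_k-X_k$ is $h$-subgaussian. Given the chain up to $U_k$, the vector $g_{k+1}-\bar g_k$ is $h\beta^2$-subgaussian by (F1). The parameters of the terms of $F_s$ thus add up to at most $1/(h\ell)+h\ell\beta^2\le10\beta$. Integrating out the terms from the latest to the earliest gives
\begin{equation}\label{eq:forward}
\E\exp\Big(2\sum_s\ip{v_s}{F_s}\Big)\le\exp\Big(20\beta\sum_s\|v_s\|_2^2\Big).
\end{equation}

Given $(U_k,X_{k+1},U_{k+1},\dots)$, the vector $X_k$ has law $\pi^{U_k}$ by the Markov property. The $k$th term of $\tilde F_s$ then has mean zero by~\eqref{eq:ibp}. As a function of $X_k$ its Lipschitz constant is at most $(1+\eta)/(h\ell)+\beta\le\frac52\beta$. By (F1), the parameters of these terms add up to at most $\frac{25}4h\ell\beta^2\le10\beta$. Integrating from the earliest term to the latest gives~\eqref{eq:forward} with $\tilde F_s$ in place of $F_s$. The Cauchy--Schwarz inequality now yields~\eqref{eq:linear}.

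For~\eqref{eq:quadratic}, replace $v_s$ in~\eqref{eq:linear} by $\zeta_sv_s/\sqrt{320\beta}$ and average over independent standard normal $\zeta_s$. The right side becomes at most $\E\exp(\sum_s\zeta_s^2/4)=2^{|\mathcal T|/2}$.
\end{proof}
Taking $|\mathcal T|=1$ and using~\eqref{eq:max}, we obtain
\begin{equation}\label{eq:gmax}
\E_\pi\ninf g^2\le C\beta\ln(2d).
\end{equation}

\begin{lemma}\label{lem:mart}
Let $(\mathcal G_k)$ be a filtration. Let $A_k$ be $\mathcal G_k$-measurable symmetric matrices with $\ninf{A_k}\le1$. Let $m_k$ be $\mathcal G_{k+1}$-measurable and $\sigma^2$-subgaussian conditionally on $\mathcal G_k$. If $w_0=0$ and $w_{k+1}=A_kw_k+m_k$, then $\E\ninf{w_n}^2\le Cn\sigma^2\ln(2d)$.
\end{lemma}
\begin{proof}
The function $f(t)=\cosh(\lambda t)-1$ is even and convex, and $f(0)=0$. Hence $f((A_kw)_i)\le\sum_j|(A_k)_{ij}|f(w_j)$. Summing over $i$ and using symmetry gives $\sum_if((A_kw)_i)\le\sum_jf(w_j)$. Consequently
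\[
\E\Big[\sum_i\cosh(\lambda(w_{k+1})_i)\,\Big|\,\mathcal G_k\Big]\le e^{\lambda^2\sigma^2/2}\sum_i\cosh(\lambda(w_k)_i).
\]
Iterate this and apply~\eqref{eq:max}.
\end{proof}

We now represent matrix products by a random walk on $\Omega=\{\pm\be_1,\dots,\pm\be_d\}$. Let $H_0,\dots,H_{n-1}$ be diagonally dominant with $H_k\preceq\beta I$. The matrix $S_k=I-H_k/\beta$ has a nonnegative diagonal, so dominance gives $\ninf{S_k}\le1$. The same bound holds for $A_k=I-hH_k=(1-\eta)I+\eta S_k$. For $\sigma,\sigma'\in\{\pm1\}$, define
\[
K_k(\sigma\be_i,\sigma'\be_j)=\max\{\sigma\sigma'(S_k)_{ij},0\}+\frac{1_{\{i=j\}}}2\Big(1-\sum_l|(S_k)_{il}|\Big).
\]
Then $K_k$ is a symmetric stochastic matrix on $\Omega$, and $\sum_bK_k(a,b)\,b=S_ka$.

Fix $i$. The walk starts at $I_n=\be_i$ and runs backward in time. To obtain $I_k$, toss a coin that shows heads with probability $\eta$. On heads draw $I_k$ from $K_k(I_{k+1},\cdot)$, and on tails put $I_k=I_{k+1}$. Let $\rho_k$ be the law of $I_k$. Its mean is $p_k=A_k\cdots A_{n-1}\be_i$, with $p_n=\be_i$.

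\begin{lemma}\label{lem:entropy}
For arbitrary vectors $v_0,\dots,v_{n-1}\in\R^d$,
\[
\Big(\sum_{k<n}\ip{p_{k+1}-p_k}{v_k}\Big)^2\le2\ln(2d)\,Q_i,\qquad Q_i=\eta\sum_{k<n}\sum_{a,b\in\Omega}\rho_{k+1}(a)K_k(a,b)\ip{a-b}{v_k}^2.
\]
In particular, $\sum_{k<n}\|p_{k+1}-p_k\|_1\le\sqrt{8\eta n\ln(2d)}$.
\end{lemma}
\begin{proof}
For fixed $k$, write $\rho=\rho_{k+1}$ and
\[
\mathcal D_k=\eta\sum_{a,b}K_k(a,b)\frac{(\rho(a)-\rho(b))^2}{\rho(a)+\rho(b)},
\]
with $0/0=0$. Let $\psi(t)=t\ln t$. Since $\psi''(t)=1/t$,
\[
\psi\Big(\frac{s+t}2\Big)\le\frac{\psi(s)+\psi(t)}2-\frac{(s-t)^2}{8(s+t)}.
\]
Because $\eta\le1/2$, the expression
\[
\rho_k(a)=(1-2\eta)\rho(a)+2\eta\sum_bK_k(a,b)\frac{\rho(a)+\rho(b)}2
\]
is a convex combination. By Jensen's inequality and the symmetry of $K_k$,
\[
\sum_a\psi(\rho_k(a))\le\sum_a\psi(\rho_{k+1}(a))-\frac14\mathcal D_k.
\]
Both sums lie in $[-\ln(2d),0]$, so $\sum_k\mathcal D_k\le4\ln(2d)$. Symmetry also gives
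\[
\ip{p_{k+1}-p_k}{v_k}=\eta\sum_{a,b}\rho(a)K_k(a,b)\ip{a-b}{v_k}=\frac\eta2\sum_{a,b}K_k(a,b)(\rho(a)-\rho(b))\ip{a-b}{v_k}.
\]
By the Cauchy--Schwarz inequality over $(k,a,b)$, the square of the sum over $k$ is at most $\frac14(\sum_k\mathcal D_k)\cdot2Q_i$. This proves the first claim. For the second, let $v_k$ be the sign vector of $p_{k+1}-p_k$, so that $Q_i\le4\eta n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:finite}]
Let $H_k=H(X_k,Y_k)$, $A_k=I-hH_k$ and $z_k=X_k+hg_k-Y_k$. By Lemma~\ref{lem:couple},
\[
z_{k+1}=z_k-h\big(g_k-g(Y_k)\big)+m_k=A_kz_k+h(I-A_k)g_k+m_k.
\]
Since $z_0=hg_0$, it follows that
\begin{equation}\label{eq:split}
X_n-Y_n=h(A_{n-1}\cdots A_0g_0-g_n)+w_n+hq_n,
\end{equation}
where $w_n$ is defined as in Lemma~\ref{lem:mart} and $q_n=\sum_{k<n}A_{n-1}\cdots A_{k+1}(I-A_k)g_k$. By~\eqref{eq:gmax}, the expected squared maximum norm of the first term is at most $Ch^2\beta\ln(2d)$. By Lemmas~\ref{lem:couple} and~\ref{lem:mart}, that of $w_n$ is at most $Cnh^3\beta^2\ln(2d)$.

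It remains to bound $q_n$. Fix a realization of the two chains and form the walk above from the matrices $H_k$. The $i$th coordinate of $q_n$ is $\sum_k\ip{p_{k+1}-p_k}{g_k}$. So Lemma~\ref{lem:entropy} with $v_k=g_k$ gives
\begin{equation}\label{eq:q}
\ninf{q_n}^2\le2\ln(2d)\max_iQ_i.
\end{equation}
The law of the walk depends on the $g_k$. We remove this dependence by a change of measure.

For $0\le r<\ell$, let $\mathcal T_r=\{0\le k<n:k\equiv r\bmod\ell\}$. Then $|\mathcal T_r|\le\eta n+1$. Given the walk started at $\be_i$, draw additional points $I_k'\sim K_k(I_{k+1},\cdot)$ independently for $k\in\mathcal T_r$. Let $\omega$ be the list of all coins, positions and additional points, let $\mu$ be its law, and put
\[
\Phi(\omega)=\sum_{k\in\mathcal T_r}\ip{I_{k+1}-I_k'}{g_k}^2,\qquad Q_{i,r}=\sum_\omega\mu(\omega)\Phi(\omega).
\]
Then $Q_i=\eta\sum_rQ_{i,r}$.

Define a deterministic matrix $\bar K$ on $\Omega$ by $\bar K(\sigma\be_j,\sigma'\be_l)=\sup_{x\in\M}|H_{jl}(x)|/\beta$ for $j\ne l$, and $\bar K(\sigma\be_j,\sigma'\be_j)=1$. It dominates every $K_k$ entrywise, and its row sums are at most $\Gamma=2\Lambda+2$. Replace every factor $K_k$ in the product formula for $\mu(\omega)$ by $\bar K/\Gamma$, and call the result $\nu(\omega)$. The measure $\nu$ is deterministic and has total mass at most one. If $N(\omega)$ is the number of heads, then
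\[
\mu(\omega)\le\Gamma^{N(\omega)+|\mathcal T_r|}\nu(\omega).
\]
The mean of $N$ under $\mu$ is $\eta n$. Jensen's inequality under $\mu$ therefore gives
\[
\exp\Big(\frac{Q_{i,r}}{640\beta}-(\eta n+|\mathcal T_r|)\ln\Gamma\Big)\le\sum_\omega\nu(\omega)\exp\Big(\frac{\Phi(\omega)}{640\beta}\Big).
\]
Now average over the two chains. For each fixed $\omega$ we can apply~\eqref{eq:quadratic}, so the right side has expectation at most $2^{|\mathcal T_r|/2}$. Summing over $i$ and using Jensen's inequality again, we find
\[
\E\max_iQ_{i,r}\le C\beta\big(\ln d+(\eta n+1)\ln\Gamma\big).
\]
Since $\eta\ell\le3/2$ and $1\le\Lambda\le d$, this implies $\E\max_iQ_i\le C\beta(\ln(2d)+\eta n\ln(2\Lambda))$. The theorem follows from~\eqref{eq:split} and~\eqref{eq:q}.
\end{proof}

\subsection{Proofs for Section~\ref{s:main2}}
\begin{proof}[\bf Proof of Lemma~\ref{lem:contract}]
The $i$th absolute row sum of $A_k$ is $1-h(H_k)_{ii}+h\sum_{j\ne i}|(H_k)_{ij}|\le1$. The eigenvalues of $A_k$ lie in $[0,1]$, and under the extra hypothesis those of $A_k|_\M$ lie in $[0,1-h\alpha]$. The last claim follows from $\ninf x\le\|x\|_2\le\sqrt d\ninf x$.
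\end{proof}
If two copies of Algorithm~\ref{alg:ula} use the same noise, then
\begin{equation}\label{eq:sync}
Y_{k+1}-Y'_{k+1}=\big(I-hH(Y_k,Y_k')\big)(Y_k-Y_k').
\end{equation}
The matrix $H(Y_k,Y_k')$ maps $\M$ into itself because $g(\M)\subseteq\M$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:bias}]
Let $P$ be the transition kernel of the algorithm. By~\eqref{eq:sync} it contracts $W_2$ by the factor $1-h\alpha$, so $\pi_h$ exists and has a finite second moment. Let $M=\lceil\ln(2\sqrt d)/(h\alpha)\rceil$. By~\eqref{eq:sync} and Lemma~\ref{lem:contract},
\[
\Winf(\pi,\pi_h)\le\Winf(\pi,\pi P^M)+\Winf(\pi P^M,\pi_hP^M)\le\Winf(\pi,\pi P^M)+\tfrac12\Winf(\pi,\pi_h).
\]
Since $Mh\beta\le C\kappa\ln(2d)$, Theorem~\ref{thm:finite} gives $\Winf(\pi,\pi P^M)^2\le Ch^2\beta\kappa\ln^2(2d)\ln(2\Lambda)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:steps}]
Take $h=c\varepsilon/(\beta\ln(2d)\sqrt{\ln(2\Lambda)})$, so that $\sqrt\alpha\,\Winf(\pi_h,\pi)\le\varepsilon/2$. Let $x^*$ be the minimizer and $s=\E_{\pi_h}\|x-x^*\|_2^2$. Stationarity gives $s\le(1-h\alpha)^2s+2hd$, so $s\le2d/\alpha$. Hence $\sqrt\alpha\,W_2(\mu_n,\pi_h)\le\sqrt{2d}\,e^{-\alpha hn}$, which is at most $\varepsilon/2$ for the stated $n$. Finally, $\Winf\le W_2$.
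\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:local}]
Let $(X_k,Y_k')$ be the coupling of Theorem~\ref{thm:finite}, and let $Y_k$ start at $x_0$ and use the same noise as $Y_k'$. We have $\ln(2d)\le b$ and $nh\beta\le C\kappa b$. So if $c$ is small,
\[
\E\ninf{X_k-Y_k'}^2\le\delta\varepsilon^2/4\qquad\text{for all }k\le n.
\]
Call a time $k<n$ good if $\ninf{X_k-x_0}\le R$ and $\ninf{X_k-Y_k'}\le R$. Each time fails to be good with probability at most $5\delta/4$. By Markov's inequality, outside an event of probability $5\delta/2+\delta+\delta\le5\delta$, at least $n/2$ times are good, $\ninf{X_0-x_0}\le R$, and $\ninf{X_n-Y_n'}\le\varepsilon/2$.

Suppose these three statements hold. By~\eqref{eq:sync} and Lemma~\ref{lem:contract}, $\ninf{Y_k-Y_k'}\le R$ for all $k$. At a good time both $Y_k$ and $Y_k'$ therefore lie in the cube of radius $3R$ about $x_0$, and $\|Y_k-Y_k'\|_2$ shrinks by the factor $1-h\alpha$. At other times it does not increase. Hence $\|Y_n-Y_n'\|_2\le e^{-b}\sqrt d\,R\le\varepsilon/2$, and we may take $X=X_n$.
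\end{proof}

\subsection{Proofs for Section~\ref{s:main3}}
Replacing $V(x)$ by $V(sx)$ and $h$ by $h/s^2$ divides both the bias and $h\beta/\sqrt\alpha$ by $s$, and leaves $h\beta$ unchanged. We may therefore assume $\beta=7$. In Example~\ref{ex:tree} take $L=\lfloor\sqrt\kappa/10\rfloor$, and let $J$ be the largest integer with $L2^{J+1}\le d$. Since $d\ge\kappa\ge100$,
\begin{equation}\label{eq:params}
J\ge c\ln d,\qquad\frac7{400L^2}\le\alpha\le\frac7{100L^2}.
\end{equation}
The example has at most $d$ variables. We make up the difference with independent standard Gaussian coordinates. They do not affect the others and are ignored below.

Vectors are extended by zero to the leaves. An edge has \emph{generation} $j\in\{1,\dots,J\}$ if it comes from one of the $2^j$ original edges at depth $j$.

\begin{lemma}\label{lem:hardy}
The Hessian satisfies $\alpha I\preceq H(x)\preceq7I$ and $\ninf{H(x)}\le7$.
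\end{lemma}
\begin{proof}
We have $\ip f{H(x)f}=\sum_e(1+\gamma\sin D_ex)(D_ef)^2$. The degrees are at most three, so $\|H(x)\|_2\le\ninf{H(x)}\le6(1+\gamma)\le7$.

For a non-leaf vertex $a$ and an edge $e$ below it, let $t(a,e)\ge0$ be the generation of $e$ minus that of the edges directly below $a$. A uniformly random path from $a$ down to a leaf uses $e$ with some probability $\theta(a,e)\le2^{-t(a,e)}$, and it uses at most $L$ edges of each generation. Telescoping gives $f_a=\sum_e\theta(a,e)D_ef$. With $C_0=\sum_{t\ge0}2^{-t/2}$, the Cauchy--Schwarz inequality yields
\[
f_a^2\le\Big(\sum_e\theta(a,e)2^{-t(a,e)/2}\Big)\Big(\sum_e\theta(a,e)2^{t(a,e)/2}(D_ef)^2\Big)\le C_0L\sum_e2^{-t(a,e)/2}(D_ef)^2,
\]
where the sums run over the edges below $a$. For given $e$ and $t$ there are at most $L$ vertices $a$ above $e$ with $t(a,e)=t$. Hence $\|f\|_2^2\le C_0^2L^2\sum_e(D_ef)^2$. As $C_0^2\le12$, the least eigenvalue of $H(x)$ is at least $0.9/(12L^2)\ge\alpha$.
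\end{proof}

Let $\cL=\Delta-\ip g\nabla$ be the generator of the diffusion $dX_t=-g(X_t)\,dt+\sqrt2\,dB_t$. It acts on vector fields coordinatewise. The Jacobian $\Psi_t$ of $X_t$ with respect to the starting point $x$ solves $\dot\Psi_t=-H(X_t)\Psi_t$. Define
\[
u(x)=\int_0^\infty\E_x\big[\Psi_t^\top\be_o\big]\,dt.
\]
The potential is strongly convex, and its derivatives of order two and higher are bounded. So the derivatives of $X_t$ in $x$ of each order decay exponentially in $t$, uniformly in $x$ and in the noise. Thus $u$ is smooth and bounded, with bounded derivatives. It is the gradient of the solution $F$ of $-\cL F=x_o-\E_\pi x_o$. Differentiating that equation gives
\begin{equation}\label{eq:HS}
-\cL u+Hu=\be_o.
\end{equation}
The matrix $\Psi_t$ is a limit of products as in Lemma~\ref{lem:contract}, so $\ninf{\Psi_t}\le\min\{1,\sqrt d\,e^{-\alpha t}\}$. Integrating in $t$,
\begin{equation}\label{eq:u1}
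\|u(x)\|_1\le\tau:=\frac{1+\ln d}\alpha\qquad\text{for all }x.
\end{equation}

\begin{lemma}\label{lem:coefficient}
If $\gamma$ is a sufficiently small absolute constant, then $\E_\pi\ip u{\nabla\Delta V}\ge\gamma JL/3$.
\end{lemma}
\begin{proof}
All expectations are under $\pi$, and the constants in this proof do not depend on $\gamma$. For a function $f$ on the vertices, let $f_e$ be the average of its values at the two ends of $e$.

Let $G$ be the function on all vertices that equals $L2^{-J}$ on the leaves and satisfies $D_eG=2^{-j}$ on edges of generation $j$. At either end $a$ of an edge $e$,
\begin{equation}\label{eq:G}
L\,D_eG\le G_a\le2L\,D_eG.
\end{equation}
A uniformly random path from the root to a leaf uses $e$ with probability $D_eG$. Hence
\begin{equation}\label{eq:flow}
\sum_eD_eG=JL,\qquad\sum_eD_eG\,D_ef=f_o\quad\text{whenever $f$ vanishes on the leaves}.
\end{equation}
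We will show that $u$ is close to $G$ in the seminorm $\mathcal N(v)=\big(\sum_e\E(D_ev)^2/G_e\big)^{1/2}$.

\emph{The fluctuation of $u$.} Put $\tilde u=u-\E u$ and $f_a=\tilde u_a/G_a$. Take the inner product of~\eqref{eq:HS} with $f$ and then the expectation. Since $\E f=0$, we get
\[
\sum_a\frac{\E\|\nabla u_a\|_2^2}{G_a}+\sum_e\E[D_ef\,D_e\tilde u]=-\gamma\sum_e\E[\sin(D_ex)\,D_ef\,D_eu].
\]
By (F1), the first sum is at least $\alpha\sum_aG_a\E f_a^2$. For the second, use $D_e\tilde u=G_eD_ef+f_eD_eG$ and apply~\eqref{eq:flow} to $f^2$:
\[
\sum_eD_ef\,D_e\tilde u=\sum_eG_e(D_ef)^2+\tfrac12f_o^2.
\]
By the Cauchy--Schwarz inequality, the quantity $\mathcal E=\alpha\sum_aG_a\E f_a^2+\sum_eG_e\E(D_ef)^2$ therefore satisfies $\mathcal E\le\gamma\sqrt{\mathcal E}\,\mathcal N(u)$. By~\eqref{eq:G}, $(D_eG)^2/G_e\le G_a/L^2$ at either end $a$ of $e$. Using also the degree bound and~\eqref{eq:params},
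\[
\mathcal N(\tilde u)^2\le2\sum_eG_e\E(D_ef)^2+\frac3{L^2}\sum_aG_a\E f_a^2\le C\mathcal E\le C\gamma^2\mathcal N(u)^2.
\]

\emph{The mean of $u$.} Equation~\eqref{eq:HS} gives $\E[Hu]=\be_o$. Sum this over the vertices within distance $t<JL$ of the root. We find that the numbers $\E[\varphi''(D_ex)D_eu]$ add up to one over the edges leaving this set. The automorphisms of the rooted tree permute these edges transitively, so each of the numbers equals $D_eG$. Thus $|\E D_eu-D_eG|\le\gamma\E|D_eu|$, and $\mathcal N(\E u-G)\le\gamma\mathcal N(u)$.

The two estimates give $\mathcal N(u-G)\le C\gamma\mathcal N(u)$. For small $\gamma$, the triangle inequality then gives $\mathcal N(u-G)\le C\gamma\mathcal N(G)$. By~\eqref{eq:G} and~\eqref{eq:flow}, $\mathcal N(G)^2\le J$ and $\sum_eG_e\le2JL^2$. Therefore
\begin{equation}\label{eq:l1}
\sum_e\E|D_eu-D_eG|\le\mathcal N(u-G)\Big(\sum_eG_e\Big)^{1/2}\le C\gamma JL.
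\end{equation}

\emph{Conclusion.} The same symmetry argument applied to $\E g=0$ shows that $\E\varphi'(D_ex)=0$. Hence $|\E D_ex|\le2\gamma$. Since $\ip v{Hv}\ge(1-\gamma)(D_ev)^2$, fact (F1) gives $\operatorname{Var}(D_ex)\le1/(1-\gamma)$. So $\E\cos D_ex\ge1-\frac12\E(D_ex)^2\ge\frac25$. Let $n_e\in\{1,2\}$ be the number of non-leaf ends of $e$. Then $\Delta V=\sum_en_e\varphi''(D_ex)$, and by~\eqref{eq:flow} and~\eqref{eq:l1},
\[
\E\ip u{\nabla\Delta V}=\gamma\sum_en_e\E[\cos(D_ex)D_eu]\ge\gamma JL\big(\tfrac25-C\gamma\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:expansion}
For $h\le1/14$,
\[
\Big|\E_{\pi_h}x_o-\E_\pi x_o+\frac h4\E_\pi\ip u{\nabla\Delta V}\Big|\le C\big(h^{3/2}\tau^2+h^2\tau^3\big)\ln d.
\]
\end{lemma}
\begin{proof}
Here time is continuous. Let $X_t$ be the stationary diffusion, and write $s=h\lfloor t/h\rfloor$. Let $Y_0=X_0$ and $dY_t=-g(Y_s)\,dt+\sqrt2\,dB_t$, so that $(Y_{kh})_k$ follows Algorithm~\ref{alg:ula}. Put $z_t=X_t-Y_t$ and $\nstar v=(\E\ninf v^2)^{1/2}$.

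The degrees are at most three, and $\varphi'',\varphi''',\varphi''''$ are bounded. Hence $H$ and $\nabla\Delta V$ are bounded and Lipschitz for the norms $\ninf\cdot$, with absolute constants. Also $\cL g=\nabla\Delta V-Hg$. With~\eqref{eq:max} and~\eqref{eq:gmax}, this gives, for $|t-t'|\le h$,
\begin{equation}\label{eq:basic}
\begin{gathered}
\nstar{X_t-X_{t'}}\le C\sqrt{h\ln d},\qquad\nstar{\cL g(X_t)}\le C\sqrt{\ln d},\\
\E\ninf{\cL g(X_t)-\cL g(X_{t'})}\le C\sqrt h\ln d.
\end{gathered}
\end{equation}

We first bound $z$. By It\^o's formula, for $s$ a multiple of $h$,
\[
z_{s+h}=\big(I-hH(X_s,Y_s)\big)z_s-\int_s^{s+h}(s+h-t)\cL g(X_t)\,dt-\sqrt2\int_s^{s+h}(s+h-t)H(X_t)\,dB_t.
\]
The first integral has norm $\nstar\cdot$ at most $Ch^2\sqrt{\ln d}$. The second is conditionally $Ch^3$-subgaussian. Divide time into blocks of $M=\lceil\ln(2\sqrt d)/(h\alpha)\rceil\le C\tau/h$ steps. By Lemmas~\ref{lem:contract} and~\ref{lem:mart}, the integrals within one block, or within part of one, contribute at most $Ch\tau\sqrt{\ln d}$ to $\nstar z$. Each later complete block halves this contribution. Since also $\dot z_t=g(Y_s)-g(X_t)$, we obtain for all $t$
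\begin{equation}\label{eq:z}
\nstar{z_s}\le Ch\tau\sqrt{\ln d},\qquad\nstar{z_t-z_s}\le Ch\big(\nstar{z_s}+\sqrt{h\ln d}\big).
\end{equation}

The process $z_t$ is absolutely continuous. So It\^o's formula and~\eqref{eq:HS} give, for almost every $t$,
\begin{equation}\label{eq:dual}
\frac d{dt}\E\ip{u(X_t)}{z_t}=-\E(z_t)_o-\E\ip{u(X_t)}{g(X_t)-g(X_s)}-\E\ip{u(X_t)}{r_t},
\end{equation}
where $r_t=(H(X_s,Y_s)-H(X_t))z_s+H(X_t)(z_s-z_t)$. By~\eqref{eq:basic} and~\eqref{eq:z},
\[
\E\ninf{r_t}\le C\big(\nstar{z_s}^2+\nstar{z_s}\nstar{X_t-X_s}+\nstar{z_t-z_s}\big)\le C(h^2\tau^2+h^{3/2}\tau)\ln d.
\]
By~\eqref{eq:u1}, the last term of~\eqref{eq:dual} is at most $\tau$ times this in absolute value. For the middle term, reversibility, It\^o's formula and~\eqref{eq:basic} give
\begin{align*}
\E\ip{u(X_t)}{g(X_t)-g(X_s)}&=\E\ip{u(X_s)}{g(X_s)-g(X_t)}=-\int_s^t\E\ip{u(X_s)}{\cL g(X_{t'})}\,dt'\\
&=-(t-s)\E_\pi\ip u{\cL g}+O(h^{3/2}\tau\ln d).
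\end{align*}

Average~\eqref{eq:dual} over $[0,nh]$ and let $n\to\infty$. The left side tends to zero by~\eqref{eq:u1} and~\eqref{eq:z}. The function $t\mapsto\E Y_t$ is linear between grid points and converges to the mean of $\pi_h$. The average of $t-s$ is $h/2$. Hence
\[
\E_{\pi_h}x_o-\E_\pi x_o=-\frac h2\E_\pi\ip u{\cL g}+O\big((h^{3/2}\tau^2+h^2\tau^3)\ln d\big).
\]
Finally, pair~\eqref{eq:HS} with $g$. Since $\E_\pi g=0$ and $\cL$ is symmetric in $L^2(\pi)$, we get $\E_\pi\ip u{\cL g}=\E_\pi\ip u{Hg}$. As $\cL g+Hg=\nabla\Delta V$, both sides equal $\frac12\E_\pi\ip u{\nabla\Delta V}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Fix $\gamma$ as in Lemma~\ref{lem:coefficient}. By Lemma~\ref{lem:hardy} the potential has the required curvature bounds. Suppose $h\beta\le c_1(\kappa\ln d)^{-4}$ with $c_1\le1$. Since $1\le\tau\le\kappa\ln d$, we have $h\tau^4\le c_1$. Lemmas~\ref{lem:coefficient} and~\ref{lem:expansion} then give
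\[
\E_\pi x_o-\E_{\pi_h}x_o\ge\frac{\gamma hJL}{12}-C\sqrt{c_1}\,h\ln d.
\]
By~\eqref{eq:params}, $JL\ge c\ln(d)/\sqrt\alpha$ and $\alpha\le1$. For a small absolute constant $c_1$, the right side is therefore at least $ch\beta\ln(d)/\sqrt\alpha$. The distance $\Winf$ dominates the difference of the means of any coordinate, which completes the proof.
\end{proof}

\end{document}
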